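# Sharp Bounds on the Number of Trusted Labels Needed to Construct a Noise-Tolerant Loss

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A robust loss function can absorb some error in an estimated noise transition matrix. In this paper, we determine how little data about the matrix is enough. We consider $K$ classes and class-dependent noise, and require the loss to be built only from $n$ noisy labels of each true class. When the rows of the matrix are separated by a small constant in total variation, the worst-case number needed for noise tolerance with deterministic true labels is $n=\Theta(K^{2/3}\log^{1/3}K)$, whereas estimating a row takes order $K$. The upper bound is attained by an explicit loss made of harmonic numbers. The lower bound holds for all losses, even with correct but biased complementary labels. We also show that if a bounded unbiased correction exists, $\widetilde O(K^{2/3})$ labels per class give a correction with any fixed small bias. This last result does not need deterministic true labels.

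**key words:** *complementary label, label noise, robust loss function, loss correction, sample complexity*

## 1. Introduction

Loss correction [1] handles noisy labels through a transition matrix, which gives the distribution of the observed label in each true class. The same description covers complementary labels [2], [3]. The matrix is seldom known, and complementary labels collected from people are both noisy and biased [4]. Extending the symmetric losses of Ghosh et al. [5], Ishiguro et al. [6] proved that a corrected *weighted symmetric* loss keeps the right minimizer even if the matrix is somewhat misspecified. Their result suggests that a good loss may be cheaper to obtain than a good estimate of the matrix. We ask how much cheaper it can be.

We measure the cost in *trusted labels*, i.e., noisy labels of examples whose true class is known, as used by Hendrycks et al. [7]. Earlier guarantees that we know of are expressed through the accuracy of an estimated matrix. For example, Lin and Lin [8] bounded the classification error by a term proportional to the $\ell_1$ error of the rows, and making that error small takes order $K$ labels per class in general. More recently, de Juan et al. [9] gave entrywise bounds for estimating the matrix from noisy data under a relaxed anchor-point assumption.

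We show that the right exponent is $2/3$. For matrices with separated rows, we give matching upper and lower bounds for noise tolerance, including the logarithmic factor. We then show that, up to logarithmic factors, the same number of labels is enough to approximate any bounded unbiased correction. This amounts to solving a $K\times K$ linear system even though almost all of its entries may never be sampled.

Our rate also arises in testing whether two distributions are equal [10]–[12]. The closest result is that of Gerber et al. [13, Proposition 2], who learn a set separating *two* distributions at this rate. A loss has to do more. Its tests for all pairs of classes must be differences of just $K$ vectors, and an unbiased loss must satisfy equalities rather than sign conditions. Our lower bound also needs its own argument, because a tolerant loss may have a margin too small to be used for testing.

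## 2. Background

In this section, we recall loss correction and state the problem. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Noisy-Label Learning with Loss Correction

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. The noisy label $\widetilde Y$ is independent of the instance $X$ given the true label $Y$. We write $T_{ia}=\mathbb P(\widetilde Y=a\mid Y=i)$ and denote the $i$-th row of $\boldsymbol T$ by $T_i$. Correct complementary labels correspond to a zero diagonal.

A *loss matrix* $\boldsymbol L\in\mathbb R^{K\times K}$ charges $L_{aj}$ for predicting $j$ when $a$ is observed. The noisy risk of a classifier $f$ is
$$\widetilde R(f;\boldsymbol L)=\mathbb E\,L_{\widetilde Y,f(X)}=\mathbb E\,(\boldsymbol{TL})_{Y,f(X)}.$$
Given a clean cost matrix $\boldsymbol W$, backward correction uses $\boldsymbol L=\boldsymbol T^{-1}\boldsymbol W$. We call $\boldsymbol L$ *$\epsilon$-unbiased* for $\boldsymbol W$ if all entries of $\boldsymbol{TL}-\boldsymbol W$ lie in $[-\epsilon,\epsilon]$. The noisy and clean risks then differ by at most $\epsilon$ for every distribution and classifier.

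### 2.2 Noise Tolerance

Define the margin
$$\operatorname{mar}(\boldsymbol L)=\min_{i\ne j}\{(\boldsymbol{TL})_{ij}-(\boldsymbol{TL})_{ii}\},$$
and call $\boldsymbol L$ *tolerant* if the margin is positive. If $Y=f^*(X)$, then
$$\widetilde R(f;\boldsymbol L)-\widetilde R(f^*;\boldsymbol L)\ge\operatorname{mar}(\boldsymbol L)\,\mathbb P(f(X)\ne Y).$$
Hence a tolerant loss selects $f^*$ from any model containing it. If the loss is not tolerant, some classifier that misclassifies an entire class scores at least as well as $f^*$.

Working with matrices excludes no loss. If $\ell$ is any loss and the outputs $u_1,\dots,u_K$ represent the classes, we take $L_{aj}=\ell(a,u_j)$. For the weighted mean absolute error of [6], corrected with $\widehat{\boldsymbol T}$ and evaluated at the vertices of the simplex, tolerance reads
$$w_j(\boldsymbol T\widehat{\boldsymbol T}^{-1})_{ii}>w_i(\boldsymbol T\widehat{\boldsymbol T}^{-1})_{ij},\qquad\forall j\ne i.$$
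This is the matrix condition of [6, Theorem 2], where the column sums $w_j$ of $\widehat{\boldsymbol T}^{-1}$ are assumed positive. Conversely, any $\boldsymbol L$ gives the differentiable loss $\sum_jL_{aj}F_j(u)$, where $F$ is the softmax function.

### 2.3 Constructing a Loss from Trusted Labels

A *procedure* receives $n$ independent draws from each row $T_i$ and outputs a loss, possibly at random. As in [6], the loss is fixed before training. In particular, the procedure does not use the instances or the model. We call $\boldsymbol T$ *$\gamma$-separated* if $\frac12\|T_i-T_j\|_1\ge\gamma$ for all $i\ne j$, and we put
$$\Phi_K(\gamma,\tau)=\frac{K^{2/3}\tau^{1/3}}{\gamma^{4/3}}+\frac{K^{1/2}\tau^{1/2}}{\gamma^2}.$$

## 3. Robust Loss Functions from Few Trusted Labels

In this section, we give two constructions and then a lower bound for all procedures.

### 3.1 Harmonic Loss

Let $N_{ja}$ count label $a$ among the trusted labels of class $j$. Let $H(k)=\sum_{r=1}^k1/r$, with $H(0)=0$. We define the *harmonic loss* by
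$$L_{aj}=-H(N_{ja})+\frac1n\sum_{b=1}^K(N_{jb}-1)_+.\tag{1}$$
The second term is the fraction of repeated labels in class $j$. The following theorem shows that this loss is tolerant (see Appx. A.1 for its proof):

**Theorem 1.** *Suppose $\boldsymbol T$ is $\gamma$-separated with $1/K\le\gamma\le1$, and $n\ge C\,\Phi_K(\gamma,\log K)$. Then, with probability at least $1-1/K$, the harmonic loss satisfies*
$$\operatorname{mar}(\boldsymbol L)\ge\frac{\gamma^2}{24}\min\{1,n/K\}.$$

The loss has no tuning parameter and needs neither invertibility nor positive weights. Its two terms are matched so that, under Poisson sampling, the expected loss is minimized at the true row for every $n$. Scoring rules that are proper when evaluated on samples were studied by Frongillo et al. [14]. The additional property needed here is that (1) fluctuates little, however uneven the rows are.

### 3.2 Nearly Unbiased Correction

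Tolerance identifies the best classifier when the true labels are deterministic. To remove this assumption, we solve $\boldsymbol{TL}=\boldsymbol W$ one column at a time (see Appx. A.2 for the proof):

**Theorem 2.** *Let $y\in\mathbb R^K$, $B>0$ and $\epsilon,\delta\in(0,1/2]$ be given. Suppose $\boldsymbol Tg^*=y$ for some unknown $g^*$ with $\|g^*\|_\infty\le B$. There is a procedure that uses at most*
$$C\,\Phi_K\big(\epsilon,\log^8(K/(\epsilon\delta))\big)$$
*trusted labels per class and, with probability at least $1-\delta$, outputs $g$ with $\|\boldsymbol Tg-y\|_\infty\le\epsilon B$. Its number of arithmetic operations is polynomial in $K$, $1/\epsilon$ and $\log(1/\delta)$.*

Apply the theorem to each $y=e_j$, with parameters $\epsilon/B$ and $\delta/K$, and take $\mathbf 1-g$ as column $j$ of $\boldsymbol L$. By a union bound, the same labels serve all columns, which gives the following.

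**Corollary 1.** *Suppose $\boldsymbol T$ is invertible and the entries of $\boldsymbol T^{-1}$ lie in $[-B,B]$ for a known $B$. With probability at least $1-\delta$, an $\epsilon$-unbiased correction of the 0–1 loss can be constructed from*
$$\widetilde O\big(K^{2/3}(B/\epsilon)^{4/3}+K^{1/2}(B/\epsilon)^2\big)$$
*trusted labels per class, where $\widetilde O$ hides powers of $\log(KB/(\epsilon\delta))$. For every distribution and model, a minimizer of its noisy risk has error within $2\epsilon$ of the best in the model.*

The procedure is Algorithm 1, written for $B=1$. It keeps a weight on each of the $2K$ inequalities $\boldsymbol Ag\ge\bar y$, where
$$\boldsymbol A=\begin{pmatrix}\boldsymbol T\\-\boldsymbol T\end{pmatrix},\qquad\bar y=\begin{pmatrix}y\\-y\end{pmatrix}.$$
We form $\widehat{\boldsymbol A}$ and $\boldsymbol A'$ from $\widehat{\boldsymbol T}$ and $\boldsymbol T'$ in the same way. For a matrix, $|\cdot|$ is the entrywise absolute value.

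**Algorithm 1** Loss correction from trusted labels

1. Set $\Lambda=\log(K/(\epsilon\delta))$, $n=\lceil\Phi_K(\epsilon,\Lambda^8)\rceil$, $k=\lceil\sqrt{\min\{n,K\}}\rceil$, $\beta=n\epsilon/(K\Lambda)$ and $\eta=\alpha\Lambda/(n\epsilon)$, where $\alpha>0$ is a small absolute constant.
2. Form the empirical matrix $\widehat{\boldsymbol T}$ from $n$ labels per class.
3. Take an independent $\mathrm{Poi}(n)$ number of further labels from each class. Let $\boldsymbol T'$ be their count matrix divided by $n$.
4. Start with $2K$ weights equal to 1. For $t=1,\dots,n$:
   - Normalize the weights to a probability vector $p$ and round it to $z=\lfloor kp\rfloor/k$.
   - Compute
$$s=\frac{\mathbf 1+\widehat{\boldsymbol T}^\top\mathbf 1}{K}+|\widehat{\boldsymbol A}|^\top z,\qquad\boldsymbol\Sigma=\epsilon\operatorname{diag}(s)+\beta\widehat{\boldsymbol T}^\top\widehat{\boldsymbol T},$$
$$g^{(t)}=g(z):=\boldsymbol\Sigma^{-1}\big(\boldsymbol A'^\top z+\beta\widehat{\boldsymbol T}^\top y\big).$$
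   - For each class $i$, take a fresh label $a$ and put $u=\eta(y_i-g^{(t)}_a)$. Multiply weight $i$ by $e^{u+u^2}$ and weight $K+i$ by $e^{-u+u^2}$.
5. Output $\frac1n\sum_tg^{(t)}$.

The outer loop follows sampling-based primal–dual methods [15], with a second-order multiplicative update in the spirit of [16]. The difficulty is that $\boldsymbol T'$ is reused, so the weights can adapt to its errors. Rounding limits the number of possible responses, and the term $\beta\widehat{\boldsymbol T}^\top\widehat{\boldsymbol T}$ protects the rows that rounding drops. Related methods with on-demand sampling [17] control the total number of labels rather than the number per class.

### 3.3 Lower Bound for All Loss Functions

The following theorem shows that the exponents above cannot be improved (see Appx. A.3 for its proof):

**Theorem 3.** *There are absolute constants $c_0>0$ and $K_0$ such that the following hold for $K\ge K_0$ and every procedure.*

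*(i) Suppose $0<\gamma\le c_0$ and $n\le c_0\Phi_K(\gamma,\log K)$. Then there is a $\gamma$-separated $\boldsymbol T$ with zero diagonal for which the output is tolerant with probability at most $1/K$.*

*(ii) Suppose $0<\epsilon\le c_0$ and $n\le c_0\Phi_K(\epsilon,1)$. Let $y=e_1-e_2$ and $B=1/(2\epsilon)$. Then there is a $\boldsymbol T$ satisfying the hypothesis of Theorem 2 for which the output has $\|\boldsymbol Tg-y\|_\infty>\epsilon B$ with probability at least $c_0$.*

Thus Theorem 1 is optimal up to a constant factor for $1/K\le\gamma\le c_0$. Theorem 2 is optimal up to logarithmic factors when $\epsilon$ and $\delta$ are small. The matrices in (ii) are singular, and we do not prove optimality within the smaller class of Corollary 1.

The hard instances use the perturbations of Paninski [18] and the mixture of frequent and rare labels from closeness testing [10], [19]. The new step shows that, given the data, *every* linear function has a non-negligible probability of putting one of two rows on the wrong side of zero.

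## 4. Examples

### 4.1 A Dense Transition Matrix

Let $K=4^r$ with $r\ge1$. Let $\boldsymbol M$ be the $r$-th Kronecker power of the $4\times4$ matrix $\mathbf{11}^\top-2\boldsymbol I$, so that $\boldsymbol M^2=K\boldsymbol I$ and $\boldsymbol M\mathbf 1=\sqrt K\,\mathbf 1$. With $\boldsymbol P=\mathbf{11}^\top/K$, consider
$$\boldsymbol T=\boldsymbol P+\frac1{2K}\boldsymbol M(\boldsymbol I-\boldsymbol P),\qquad\boldsymbol T^{-1}=\boldsymbol P+2\boldsymbol M(\boldsymbol I-\boldsymbol P).$$
This transition matrix is $1/4$-separated, and its inverse has entries in $[-4,4]$. For fixed $\epsilon$, Theorem 1 and Corollary 1 both apply with $n=\widetilde O(K^{2/3})$. However, all entries of $\boldsymbol T$ are at most $3/(2K)$. Every empirical row is therefore at total variation distance at least $1-3n/(2K)=1-o(1)$ from the true row.

### 4.2 Noisy Complementary Labels

Suppose complementary labels follow an unknown $\gamma$-separated matrix and are then flipped symmetrically at an unknown rate $\eta<(K-1)/K$. Flipping multiplies all row differences by $1-K\eta/(K-1)$. For fixed $\gamma$ and fixed $\eta<1$, the harmonic loss is therefore tolerant with $O(K^{2/3}\log^{1/3}K)$ trusted labels per class. For small $\gamma$, Theorem 3 (i) shows that this many are needed even without flipping. The analysis of complementary labels in [6] needs no trusted labels because it assumes that the diagonal entry is strictly the smallest in each row.

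## 5. Conclusion

We determined how many trusted labels are needed to construct a noise-tolerant loss when the transition matrix has separated rows. We also showed that bounded unbiased corrections can be approximated at nearly the same rate. As in [6], the guarantees concern population risks. The joint optimization of the numbers of trusted and noisy examples remains open.

## Appendix A: Proofs

The standard inequalities (B1)–(B5) are stated in Appx. B.

### A.1 Proof of Theorem 1

For $\lambda\ge0$, define
$$G_\lambda(k)=(k-1)_+-\lambda H(k),\qquad Z_\lambda(k)=G_\lambda(k)-G_\lambda(m),\qquad m=\max\{1,\lfloor\lambda\rfloor\}.$$
The increment $G_\lambda(r)-G_\lambda(r-1)$ equals $-\lambda$ for $r=1$ and $1-\lambda/r$ for $r\ge2$. Hence $Z_\lambda\ge0$.

**Pointwise bounds.** With $x=|\sqrt k-\sqrt\lambda|$, we claim that
$$x^2/2-1\le Z_\lambda(k)\le C\min\{1+x^4,\ (1+x^2)\log(e+\lambda)\}.\tag{2}$$
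We use $\int_\lambda^v(1-\lambda/s)\,ds\ge(\sqrt v-\sqrt\lambda)^2$, which follows from $\log u\le u-1$ at $u=\sqrt{v/\lambda}$.

If $k>m$, comparing the sum of increments with this integral gives $Z_\lambda(k)\ge x^2-1$. There are at most $k-\lambda+1$ increments, each at most $(k-\lambda)/k$, so $Z_\lambda(k)\le4x^2+1$.

Now let $k\le m$. The lower bound is trivial if $|k-\lambda|\le1$. Otherwise $k+1<\lambda$, and
$$Z_\lambda(k)\ge\int_{k+1}^\lambda(\lambda/s-1)\,ds\ge(\sqrt{k+1}-\sqrt\lambda)^2\ge x^2/2-1.$$
For the upper bound there are three cases:

- If $\lambda<1$, then $Z_\lambda(k)\le1$.
- If $\lambda\ge1$ and $k\ge\lambda/4$, then $Z_\lambda(k)\le(\lambda-k)^2/k\le9x^2$.
- If $\lambda\ge1$ and $k<\lambda/4$, then $\lambda\le4x^2$ and $Z_\lambda(k)\le\lambda H(m)\le\lambda(1+\log\lambda)$.

This proves (2). We also note that for $\lambda\le1$,
$$Z_\lambda(0)=\lambda,\qquad Z_\lambda(k)^2\le k(k-1)\quad(k\ge1).\tag{3}$$

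**One label.** Let $N\sim\mathrm{Poi}(\mu)$ and $\xi=(\sqrt N-\sqrt\mu)^2$. Put
$$z(\lambda,\mu)=\mathbb EZ_\lambda(N),\qquad d=\frac{(\lambda-\mu)^2}{1+\lambda+\mu},\qquad v=\min\{1,\lambda\}+\min\{1,\mu\}.$$
Differentiating the Poisson probabilities gives
$$\partial_\mu z=\mathbb P(N\ge1)-\lambda\,\mathbb E\frac1{N+1}=(\mu-\lambda)\frac{1-e^{-\mu}}\mu.$$
Since $(1-e^{-s})/s\ge1/(1+s)$, we obtain $z(\lambda,\mu)-z(\lambda,\lambda)\ge d/2$. Moreover, $z(\lambda,\lambda)\le C$ by (2) and (B1).

We next show that for $0<\theta\le c/\log(e+\lambda)$,
$$\log\mathbb Ee^{-\theta(Z_\lambda(N)-z(\lambda,\lambda))}\le-\theta d/16+C\theta^2v.\tag{4}$$
Let $w=(\sqrt\lambda-\sqrt\mu)^2$, so that $d\le2w$. By (2), $Z_\lambda(N)\ge w/4-\xi/2-1$. By (B1), the left side of (4) is at most $\theta(C-w/4)$. This proves (4) when $w$ exceeds a large constant.

For bounded $w$, (2) and (B1) give $\mathbb EZ_\lambda(N)^2\le C$. If $\lambda,\mu\le1$, (3) improves this to $\lambda^2+\mu^2$. Thus $\mathbb EZ_\lambda(N)^2\le Cv$, and (4) follows from $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

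For $\mu=\lambda$ and the same range of $\theta$, we also have
$$\log\mathbb Ee^{\theta(Z_\lambda(N)-z(\lambda,\lambda))}\le\tfrac12\theta^2\,\mathbb E\big[Z_\lambda(N)^2e^{\theta Z_\lambda(N)}\big]\le C\theta^2\min\{1,\lambda\}.\tag{5}$$
Indeed, by (2) the last expectation is at most $C\,\mathbb E[(1+\xi^2)^2e^{\xi/4}]\le C$. For $\lambda\le1$, by (3) it is at most $e\lambda^2+\mathbb E[N(N-1)e^N]\le C\lambda^2$.

**All labels.** Fix $i\ne j$, and let $\lambda_a=nT_{ia}$ and $\mu_a=nT_{ja}$. By (1),
$$\Gamma:=n\{(\boldsymbol{TL})_{ij}-(\boldsymbol{TL})_{ii}\}=\sum_a\{Z_{\lambda_a}(N_{ja})-Z_{\lambda_a}(N_{ia})\}.$$
The corresponding values $v_a$ sum to at most $V=2\min\{n,K\}$. By the Cauchy–Schwarz inequality,
$$D:=\sum_ad_a\ge\frac{(2n\gamma)^2}{K+2n}\ge\frac43n\gamma^2\min\{1,n/K\}.$$

First suppose that the counts are independent Poisson variables. Then (4) and (5) give
$$\mathbb P(\Gamma\le D/32)\le\exp(-\theta D/32+C\theta^2V).$$
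Take $\theta=c\min\{D/V,1/\Lambda\}$ with $\Lambda=\log(Kn)$. Conditioning both row totals to equal $n$ recovers the actual sample, and this event has probability at least $1/(e^2n)$. Therefore, for the actual sample,
$$\mathbb P(\Gamma\le D/32)\le e^2n\exp(-c\min\{D^2/V,\ D/\Lambda\}).$$
This is at most $K^{-3}$ once $D$ is a large multiple of $\sqrt{V\Lambda}+\Lambda^2$.

If $n\le K^4$, the hypothesis makes $D$ a large multiple of $\sqrt{V\log K}$. This suffices because $\Lambda\le5\log K$ and $V\ge\sqrt K$. If $n>K^4$, then $D\ge n/K^2\ge\sqrt n$ while $\sqrt{V\Lambda}+\Lambda^2\le Cn^{1/4}$. This suffices because $n$ exceeds a large constant. A union bound over $(i,j)$ completes the proof. □

### A.2 Proof of Theorem 2

By scaling, let $B=1$, so that $\|y\|_\infty\le1$. We show that Algorithm 1 has error $C\epsilon$ with probability $1-C\delta$. Rescaling $\epsilon$ and $\delta$ then gives the theorem. By (B1), the algorithm needs more than $6n$ labels from some class with probability at most $2Ke^{-n}\le\delta$, and we stop it in that case.

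Put $\kappa=\max\{1,K/n\}$ and $\eta_0=\Lambda/(n\epsilon)$. The choices of $n$ and $k$ give
$$n\epsilon^2\ge\sqrt{\kappa K}\,\Lambda^4,\qquad\max\{k\kappa/2,\ K/k\}\,\Lambda^4\le n\epsilon^2.\tag{6}$$
In particular, $\eta_0\le\epsilon$ and $n\ge\Lambda$. The main step is the following lemma.

**Lemma 1.** *With probability at least $1-C\delta$ over $\widehat{\boldsymbol T}$ and $\boldsymbol T'$, the following holds for every probability vector $p\in\mathbb R^{2K}$. With $z=\lfloor kp\rfloor/k$, $g=g(z)$ and $q=|\boldsymbol A|^\top p$,*
$$\eta_0\|g\|_\infty\le C,\qquad p^\top(\bar y-\boldsymbol Ag)+c\,\eta_0\sum_aq_ag_a^2\le C\epsilon.\tag{7}$$

*Proof.* For fixed $z$, the second inequality is linear in $p$. It is enough to check it at the vertices of the set of probability vectors with $0\le p-z\le\mathbf 1/k$. Their coordinates are multiples of $1/k$. Hence there are at most $(2K+1)^{2k}\le e^{Ck\Lambda}$ pairs $(z,p)$ to consider.

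We write $\|v\|_\Sigma^2=v^\top\boldsymbol\Sigma v$ and $\|v\|_*^2=v^\top\boldsymbol\Sigma^{-1}v$. Note that $\sum_as_a\le3$ and $\boldsymbol\Sigma\succeq(\epsilon/K)\boldsymbol I$.

**First batch.** Let $\nu=\boldsymbol T^\top\mathbf 1$ and $\hat\nu=\widehat{\boldsymbol T}^\top\mathbf 1$. With probability $1-C\delta$, for all $i$, $a$ and $v$,
$$T_{ia}\le2\widehat T_{ia}+C\Lambda/n,\qquad1+\nu_a\le C(1+\hat\nu_a),\qquad\|\widehat{\boldsymbol T}g^*-y\|_2^2\le CK\Lambda/n,\tag{8}$$
$$\|(\widehat{\boldsymbol T}-\boldsymbol T)v\|_2^2\le\frac{C\Lambda}n\sum_a(1+\nu_a)v_a^2.\tag{9}$$
The bounds (8) follow from the Chernoff and Hoeffding inequalities. For (9), apply (B3) with one summand
$$n^{-1}e_i(e_a-T_i)^\top\operatorname{diag}(\mathbf 1+\nu)^{-1/2}$$
for each draw $a$ from row $i$. These summands have norm at most $2/n$, and both variance matrices are at most $\boldsymbol I/n$.

Fix a first batch satisfying (8) and (9). Let
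$$b=\epsilon\operatorname{diag}(s)g^*+\beta\widehat{\boldsymbol T}^\top(\widehat{\boldsymbol T}g^*-y).$$
The Cauchy–Schwarz inequality gives $\|b\|_*^2\le3\epsilon+\beta\|\widehat{\boldsymbol T}g^*-y\|_2^2$. By (8) and (9), $\beta\|\boldsymbol Tv\|_2^2\le C\|v\|_\Sigma^2$ for all $v$. By duality, $\|\boldsymbol A^\top r\|_*^2\le C\|r\|_2^2/\beta$ for all $r$. Since $\|p-z\|_2^2\le1/k$ and $1/(k\beta)\le\epsilon$ by (6),
$$\|b\|_*^2\le C\epsilon,\qquad\|\boldsymbol A^\top(p-z)\|_*^2\le C\epsilon,\qquad\|\boldsymbol A^\top z\|_*^2\le C/\beta.\tag{10}$$
Next, (8) and $1/n\le\kappa s_a$ give
$$(|\boldsymbol A|^\top z)_a+1/n\le C\kappa\Lambda s_a.\tag{11}$$
Thus $q_a\le(|\boldsymbol A|^\top z)_a+2\nu_a/k\le C(\kappa\Lambda+K/k)s_a$. By (6),
$$\eta_0\operatorname{diag}(q)\preceq C\boldsymbol\Sigma.\tag{12}$$

**Second batch.** The variables $n(T'_{ia}-T_{ia})$ are independent centered Poisson variables. By (B2), with probability $1-\delta$ they all coincide with independent centered variables bounded by $C\Lambda\sqrt{1+nT_{ia}}$. We carry out the calculation with these bounded variables.

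Let $\xi=(\boldsymbol A'-\boldsymbol A)^\top z$ and $\zeta=\boldsymbol\Sigma^{-1}\xi$. We have
$$\sum_i(z_i-z_{K+i})^2(1+nT_{ia})\le1+n(|\boldsymbol A|^\top z)_a.$$
Hence Hoeffding's lemma and (11) give, for all $v$,
$$\mathbb Ee^{v^\top\xi}\le e^{\sigma^2\|v\|_\Sigma^2/2},\qquad\sigma^2=\frac{C\kappa\Lambda^3}{n\epsilon}\le\frac{C\epsilon}{k\Lambda}.$$
We apply (B4) to $\omega=\boldsymbol\Sigma^{-1/2}\xi$ with $t=Ck\Lambda$ and
$$\boldsymbol Q=\eta_0\boldsymbol\Sigma^{-1/2}\operatorname{diag}(q)\boldsymbol\Sigma^{-1/2}.$$
Here $\|\boldsymbol Q\|\le C$ by (12), and $\operatorname{tr}\boldsymbol Q\le\eta_0K/\epsilon\le k$ by (6). A union bound shows that with probability $1-\delta$, for all pairs $(z,p)$ under consideration,
$$|p^\top\boldsymbol A\zeta|\le C\sqrt\epsilon\,\|\boldsymbol A^\top p\|_*,\qquad\|\zeta\|_\infty\le C\sqrt K,\qquad\eta_0\sum_aq_a\zeta_a^2\le C\epsilon.\tag{13}$$

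**Combining the bounds.** By definition,
$$g=g^*+\mu+\zeta,\qquad\mu=\boldsymbol\Sigma^{-1}(\boldsymbol A^\top z-b).$$
By (10), $\|\boldsymbol A^\top p-\boldsymbol\Sigma\mu\|_*\le C\sqrt\epsilon$. Together with $\boldsymbol Ag^*=\bar y$ and (13), this gives
$$p^\top(\boldsymbol Ag-\bar y)\ge\|\mu\|_\Sigma^2-C\sqrt\epsilon\,\|\mu\|_\Sigma-C\epsilon\ge\tfrac12\|\mu\|_\Sigma^2-C\epsilon.$$
By (12), (13) and $\eta_0\le\epsilon$, we also have $\eta_0\sum_aq_ag_a^2\le C\|\mu\|_\Sigma^2+C\epsilon$. These two bounds prove the second part of (7).

Finally, (10) gives $\|\mu\|_\infty^2\le C(K/\epsilon)(1/\beta+\epsilon)$. Therefore, by (6),
$$\eta_0^2\|g\|_\infty^2\le C\left(\frac{K^2\Lambda^3}{n^3\epsilon^4}+\frac{K\Lambda^2}{n^2\epsilon^2}\right)\le C.\qquad\square$$

We now condition on the event of Lemma 1, which is independent of the labels used in Step 4. In each round, weight $e$ is multiplied by $\exp(u_e+u_e^2)$. Given the past,
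$$\mathbb Eu_e=\eta(\bar y-\boldsymbol Ag^{(t)})_e,\qquad\sum_ep_e\mathbb Eu_e^2\le2\eta^2\Big(1+\sum_aq_a(g^{(t)}_a)^2\Big).$$
For small $\alpha$, the first part of (7) gives $|u_e|\le1/2$. In this range,
$$e^{u+u^2}\le1+u+4u^2,\qquad e^{-u-u^2}\le1-u.$$

Let $w_e$ denote the final weights. For small $\alpha$, the first inequality and (7) give
$$\mathbb E\sum_ew_e\le2Ke^{C\eta\epsilon n}.$$
The second inequality, applied round by round, gives for each $e$
$$\mathbb E\Big[w_e^{-1}\exp\Big(\eta\sum_t(\bar y-\boldsymbol Ag^{(t)})_e\Big)\Big]\le1.$$
By Markov's inequality, with probability $1-2\delta$ every $e$ satisfies
$$\frac1n\sum_t(\bar y-\boldsymbol Ag^{(t)})_e\le C\epsilon+\frac{2\log(2K/\delta)}{\eta n}\le C\epsilon.$$
This is the required error bound. The running time is dominated by forming and solving $n$ linear systems of order $K$. □

### A.3 Proof of Theorem 3

We say that $g$ *separates* $(p,q)$ if $p^\top g>0>q^\top g$.

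**Lemma 2.** *Let $m$ be a sufficiently large even integer, $0<\gamma\le1/40$, $1\le\tau\le\log m$ and $n\le\Phi_m(\gamma,\tau)$. There is a random pair of distributions $(p,q)$ on $\{0,\dots,m\}$ with the following properties.*

*(a) Except with probability $e^{-\sqrt m}$, we have $p_0,q_0\ge1/2$, and some $g^*$ with $\|g^*\|_\infty\le1/\gamma$ satisfies $p^\top g^*=1$ and $q^\top g^*=-1$. In that case $\frac12\|p-q\|_1\ge\gamma$.*

*(b) Any vector computed from $n$ draws of each distribution fails to separate $(p,q)$ with probability at least $ce^{-C\tau}$.*

*Proof.* Let $n_1$ and $n_2$ be the two terms of $\Phi_m(\gamma,\tau)$. They satisfy $n_2=n_1\sqrt{n_1/m}$.

**Case $n_1\ge m/2$.** Here $n\le3n_2$. Let $u_0=1/2$ and $u_a=1/(2m)$ for $a\ge1$. Let $\sigma_0=0$, and let $\sigma_{2b-1}=-\sigma_{2b}$ be uniform signs, independent over $b$. Put $u^\sigma_a=u_a(1+8\gamma\sigma_a)$. Choose $(p,q)$ uniformly from $(u,u^\sigma)$ and $(u^\sigma,u)$. Then (a) holds with $g^*=\pm(\mathbf 1-\sigma/(2\gamma))$.

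Let $P_0=u^{\otimes n}$ and $P_1=\mathbb E_\sigma(u^\sigma)^{\otimes n}$. For an independent copy $\sigma'$ of $\sigma$,
$$\mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E\Big(1+\frac{32\gamma^2}m\sigma^\top\sigma'\Big)^n\le e^{Cn^2\gamma^4/m}\le e^{C\tau}.$$
By Hölder's inequality, the affinity $\sum\sqrt{P_0P_1}$ is at least $e^{-C\tau}$. The affinity between $P_0\otimes P_1$ and $P_1\otimes P_0$ is its square. Any test between two equally likely laws errs with probability at least one quarter of their squared affinity. For a separating $g$, the sign of $u^\top g$ answers this test correctly, so (b) follows.

**Case $n_1<m/2$.** Here $n\le2n_1$. Put $\rho=n_1/m$ and $t=40\gamma\rho\le\rho$. Then
$$mt^4/\rho=40^4\tau.\tag{14}$$
In particular, $t\to0$ and $mt^5\to0$ as $m\to\infty$, uniformly in the parameters.

Set $\lambda_0=\mu_0=4n_1$. Independently for each $a\ge1$, draw the *type* $(\lambda_a,\mu_a)$ as follows:

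- the *frequent* types $(1,1)$ and $(2,2)$ each have probability $\rho/2$;
- the *rare* types $(t,0)$ and $(0,t)$ each have probability $(1-\rho)/2$.

Let $p=\lambda/\|\lambda\|_1$ and $q=\mu/\|\mu\|_1$. Let $I$ and $J$ be the sets of labels of types $(t,0)$ and $(0,t)$. Except with probability $Ce^{-cn_1}$, both normalizers are at most $8n_1$ and $|I|,|J|\ge m/5$. Then $p(I),q(J)\ge\gamma$ and $p(J)=q(I)=0$. Since $n_1\ge m^{2/3}$, (a) holds with $g^*=\mathbf 1_I/p(I)-\mathbf 1_J/q(J)$.

For (b), give the procedure independent counts $N_a\sim\mathrm{Poi}(\lambda_a)$ and $N'_a\sim\mathrm{Poi}(\mu_a)$. These supply $n$ draws from each distribution except with probability $2e^{-cn_1}$, which is negligible compared with $e^{-C\tau}$. In addition, reveal the type of every label with $N_a+N'_a\ge5$.

Let $O$ be the set of labels $a\ge1$ whose counts are $(r,0)$ or $(0,r)$ with $1\le r\le4$. We have $\mathbb E|O|\le4\rho m$, and a rare label is revealed with probability at most $mt^5$. Hence, with probability at least $1/2$, $|O|\le16\rho m$ and no rare label is revealed.

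Fix such an observation and the output $g$. Let $P$ be the conditional law of the types, under which they are independent. For $a\notin O$, the variables $\lambda_a$ and $\mu_a$ have the same law. This follows from symmetry if both counts are zero, and otherwise the two variables are equal.

For $a\in O$, the two frequent types and the one possible rare type have probabilities proportional to
$$\rho e^{-2},\qquad\rho\,2^re^{-4},\qquad(1-\rho)t^re^{-t}.$$
Each frequent type thus has probability at least $c$, and the rare type has probability at most $Ct/\rho$. Consequently,
$$|\mathbb E_P\lambda_a-\mathbb E_P\mu_a|\le Ct^2/\rho\le Ct.$$
For each $a\in O$, move this amount of probability between the two frequent types to obtain a product law $Q$ with $\mathbb E_Q\lambda_a=\mathbb E_P\mu_a$. By (14),
$$\mathbb E_P(dQ/dP)^2\le\exp(C|O|t^4/\rho^2)\le e^{C\tau}.$$

Put $X=\sum_{a\in O}g_a\lambda_a$, $X'=\sum_{a\in O}g_a\mu_a$ and $x=\mathbb E_QX=\mathbb E_PX'$. Under both laws, the variables $\lambda_a$ and $\mu_a$ with $a\in O$ lie in $[0,2]$ and have variance at least $c$. By (B5) and the Cauchy–Schwarz inequality,
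$$P(X'\ge x)\ge c,\qquad P(X\le x)\ge Q(X\le x)^2e^{-C\tau}\ge ce^{-C\tau}.$$
The remainders $U=\lambda^\top g-X$ and $U'=\mu^\top g-X'$ have the same law and are independent of $(X,X')$. Hence at least one of $P(U\le-x)$ and $P(U'\ge-x)$ is at least $1/2$. Therefore $\lambda^\top g\le0$ or $\mu^\top g\ge0$ holds with probability at least $ce^{-C\tau}$. Normalization preserves these signs, so (b) follows. □

**Proof of (i).** Let $M=\lfloor K/4\rfloor$ and $m=2M$. Choose $\tau=c\log K$ so that the failure probability in (b) is at least $K^{-1/2}$. For small $c_0$, we have $n\le\Phi_m(\gamma,\tau)$.

For $b=1,\dots,M$, draw rows $2b-1$ and $2b$ as a pair from Lemma 2, independently over $b$. Their labels $1,\dots,m$ are placed at $2M+1,\dots,4M$. Their label $0$ is placed at $2b+1$, or at $1$ if $b=M$. Each row $i>2M$ is a point mass at $i+1$, or at $2M+1$ if $i=K$.

The diagonal is zero. Each pair has its own label $0$, so by (a) the matrix is $\gamma$-separated with probability at least $1/2$.

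If $\boldsymbol L$ is tolerant, its column $2b$ minus its column $2b-1$ separates pair $b$, for every $b$. Given all trusted labels, the pairs are independent. Let $\phi_b$ be the supremum over $g$ of the conditional probability that $g$ separates pair $b$. It depends only on the labels of that pair, and $\mathbb E\phi_b\le1-K^{-1/2}$ by (b). Hence
$$\mathbb P(\boldsymbol L\text{ is tolerant})\le\mathbb E\prod_b\phi_b\le e^{-M/\sqrt K}.$$
For some $\gamma$-separated matrix, the success probability is therefore at most $2e^{-M/\sqrt K}\le1/K$.

**Proof of (ii).** Draw the first two rows from Lemma 2 with $m=2\lfloor K/4\rfloor$, $\gamma=2\epsilon$ and $\tau=1$. Let every other row be a point mass at one unused label, and set $g^*=0$ on the unused labels. By (a), the hypothesis of Theorem 2 holds with probability $1-o(1)$. An output with error at most $\epsilon B=1/2$ separates the first two rows. By (b), this fails with probability bounded below by a constant, and averaging gives the required matrix. □

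## Appendix B: Auxiliary Inequalities

**(B1) Poisson tails.** Let $N\sim\mathrm{Poi}(\mu)$ and $\xi=(\sqrt N-\sqrt\mu)^2$. The Chernoff exponent $v\log(v/\mu)-v+\mu$ is at least $(\sqrt v-\sqrt\mu)^2$, so $\mathbb P(\xi\ge s)\le2e^{-s}$. Integration and Jensen's inequality give $\mathbb Ee^{\theta\xi/2}\le3^\theta$ for $0\le\theta\le1$.

**(B2) Centered truncation.** Let $X=N-\mu$ and $0<\pi\le1/2$. There is a centered variable bounded by $M=C\log(1/\pi)\sqrt{1+\mu}$ that equals $X$ with probability at least $1-2\pi$.

Indeed, (B1) gives $\mathbb P(|X|>M)\le\pi^2$. The mean $h$ of $X\mathbf 1_{|X|\le M}$ then satisfies $|h|\le\pi\sqrt\mu\le\pi M$. Replacing this truncated variable by $-M\operatorname{sign}(h)$, independently with probability $|h|/(M+|h|)$, centers it.

**(B3) Matrix Bernstein inequality** [20, Theorem 1.6]. Let $\boldsymbol X_r$ be independent centered $K\times K$ matrices with $\|\boldsymbol X_r\|\le M$. If $\sum_r\mathbb E\boldsymbol X_r\boldsymbol X_r^\top$ and $\sum_r\mathbb E\boldsymbol X_r^\top\boldsymbol X_r$ have norm at most $v$, then
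$$\mathbb P\Big(\Big\|\sum_r\boldsymbol X_r\Big\|\ge t\Big)\le2K\exp\Big(-\frac{t^2/2}{v+Mt/3}\Big).$$

**(B4) Sub-Gaussian vectors.** Suppose $\mathbb Ee^{v^\top\omega}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. For fixed $v$, we have $|v^\top\omega|\le\sigma\sqrt{2t}\,\|v\|_2$ with probability at least $1-2e^{-t}$. For fixed $\boldsymbol Q\succeq0$, Hsu et al. [21] show that with probability at least $1-e^{-t}$,
$$\omega^\top\boldsymbol Q\omega\le\sigma^2\Big(\operatorname{tr}\boldsymbol Q+2\sqrt{t\operatorname{tr}(\boldsymbol Q^2)}+2t\|\boldsymbol Q\|\Big)\le\sigma^2\big(2\operatorname{tr}\boldsymbol Q+3t\|\boldsymbol Q\|\big).$$

**(B5) Both sides of the mean.** Let $S$ be a sum of independent centered variables, each satisfying $\mathbb EX^4\le C(\mathbb EX^2)^2$. Then $\mathbb P(S\ge0)\ge c$ and $\mathbb P(S\le0)\ge c$.

This is trivial if $S=0$ almost surely. Otherwise $\mathbb ES^4\le(C+3)(\mathbb ES^2)^2$, so Hölder's inequality gives $\mathbb E|S|\ge c\sqrt{\mathbb ES^2}$. The claim follows from $\frac12\mathbb E|S|=\mathbb ES_+\le\sqrt{\mathbb ES^2\,\mathbb P(S>0)}$ and the same bound for $-S$.
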